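# An Exact Convergence Criterion and Sharp Thresholds for Strong Firing Pulse Coupled Oscillators on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the basin of synchrony of pulse coupled oscillators with the strong firing Type II phase response curve on every connected nonbipartite undirected graph. All pulses have the same delay $\tau<B/2$, where $B$ is the phase at which inhibition gives way to excitation. Synchrony occurs exactly when every oscillator fires at least once and a signed count of lost pulses vanishes around every cycle. For uniform random phases and $3\tau<B<(1+\tau)/2$, this gives sharp thresholds: mean degree $\ln n/(1-B+\tau)$ on Erdős–Rényi graphs, and degree $\ln n/\ln\frac1{B-\tau}$ on random regular graphs. Both lie strictly above connectivity. In contrast, for $B\le 1/2$ and small $\tau$, random geometric graphs on a torus of dimension at least two synchronize, with high probability, at every radius at which they are connected. Another curve of the same Type II class does not have this property.

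---

Pulse coupled oscillators (PCOs) are a standard model of synchrony in heart cells, neurons and fireflies [1], and a design principle for clocks in sensor networks [2]. In these settings pulses are delayed and the network is irregular, which makes it hard to say which initial conditions synchronize. There are local stability results [3], and global convergence can be obtained by emitting pulses at random [4]. Much less is known about the full basin of synchrony of a deterministic rule. The Kuramoto model without delay is better understood. It synchronizes on random regular graphs of large constant degree [5], and on the random graph process as soon as that process is connected [6].

Type II phase response curves (PRCs), which inhibit at small phases and excite at large ones, cope well with delays. Nishimura and Friedman proved that their strong Type II (STII) curves synchronize on strongly connected aperiodic graphs once all phases lie in a critical range [7]. They then showed that random phases enter this range when degrees are logarithmic [8]. For the strong firing (SF) curve, their bound on the failure probability is $\sum_v s^{d_v+1}$, where the $d_v$ are the indegrees and $s=\max(B,1-B+2\tau)$. A bound of the same form holds for a model with adaptive frequencies [9]. These conditions are only sufficient, and the only lower bound on the required degree in [8] is connectivity. This leaves open where synchrony really begins, and whether the dynamics needs logarithmic degree at all. Simulations in [8] also suggest that three different curves share one transition on random geometric graphs.

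This paper addresses these questions on undirected graphs. Theorem 1 gives a necessary and sufficient condition for SF oscillators to synchronize from an arbitrary initial condition. Theorem 2 uses it to find the thresholds for Erdős–Rényi and random regular graphs when $3\tau<B<(1+\tau)/2$. On these graphs a single oscillator that is missed by the first round of pulses can twist the network permanently. Theorem 3 shows that geometric graphs repair such defects: for $B\le1/2$ and small delay, synchrony begins exactly at connectivity. Theorem 4 shows that this last threshold depends on the curve.

The criterion resembles that of Gravner, Lyu and Sivakoff [10], who proved that three-color excitable automata synchronize exactly when an edge function of the initial coloring has no circulation. Here the edge function is produced by the transient dynamics. The max rule in Lemma 2, and the observation that some oscillators may never fire, appear in [7]. The regime in which neighbors fire within $\tau$ of each other appears in [7, 9]. The new point is that each SF oscillator enters this regime permanently at its first firing, whatever the rest of the network does.

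To state the model, place $n$ oscillators on a finite simple undirected graph $G$ and fix $0<2\tau<B<1$. Oscillator $v$ has a phase $\phi_v$ that starts in $[0,1)$ and grows at unit rate. No pulses are in transit at time $0$. When its phase reaches $1$, an oscillator *fires*: it returns to $0$ and sends a pulse, which reaches its neighbors $\tau$ later. A pulse received at phase $x$ moves the phase to $x+f(x)$. Until Theorem 4 we use the SF curve,
$$f(x)=\begin{cases}-x,&x<B,\\ 1-x,&x\ge B.\end{cases}$$
The system *synchronizes* if all phases agree from some time on.

Say that $v$ has an *event* when it receives a pulse or its phase reaches $1$. Every event resets the phase to $0$, and an event is a firing exactly when the phase just before it is at least $B$. In particular, a firing comes at least $B$ after any earlier event of the same oscillator. The analysis rests on the following consequence.

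**Lemma 1.** *If $v$ fires at time $t$, then it does not fire in $(t,t+2\tau]$, and its first event after $t+2\tau$ is a firing.*

*Proof.* The first claim holds because $2\tau<B$. Every neighbor of $v$ is reset at $t+\tau$, so none fires in $(t+\tau,t+\tau+B)$. Hence $v$ receives no pulse in $(t+2\tau,t+2\tau+B)$. At its first event after $t+2\tau$, its phase is therefore at least $B$. ∎

Call an oscillator *active* if it ever fires and *silent* otherwise. A *cluster* is a component of the subgraph induced by the active oscillators. By Lemma 1 an active $v$ fires infinitely often, at times $t_v(1)<t_v(2)<\cdots$. A pulse is *lost* at $v$ if it arrives strictly before $t_v(1)$. For adjacent active $u,v$, let $\ell(u,v)$ be the number of pulses from $u$ lost at $v$, and set
$$m(u,v)=\ell(u,v)-\ell(v,u).$$
The *circulation* of a closed walk in a cluster is the sum of $m$ along it. A cluster is *twisted* if one of its cycles has nonzero circulation.

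By Lemma 1, a pulse that is not lost at $v$ arrives in $[t,t+2\tau]$ for exactly one firing time $t$ of $v$. Thus the firing that sent it has a unique *partner* firing at $v$, at most $\tau$ away. A firing whose pulse is lost at $v$ has no partner there. Partnership is symmetric, and it preserves order because $B>2\tau$. It therefore matches $t_u(\ell(u,v)+j)$ with $t_v(\ell(v,u)+j)$ for all $j\ge1$, and so
$$|t_u(k)-t_v(k-m(u,v))|\le\tau\quad\text{for all large }k.\tag{1}$$

**Lemma 2.**

*(a) A closed walk in a cluster with fewer than $B/\tau$ edges has circulation zero.*

*(b) A twisted cluster fires in every sufficiently late closed time interval of length $\tau$.*

*(c) An untwisted cluster eventually fires in bursts of length at most $\tau$, separated by gaps of length at least $1$. If it is nonbipartite, it synchronizes with period $1+\tau$.*

*Proof.* Start at a late firing and follow partners around a closed walk. By (1) the index changes by minus the circulation, and the time changes by at most $\tau$ per edge. Distinct firings of one oscillator are at least $B$ apart, which gives (a). If the circulation is nonzero, go around repeatedly in the direction that raises the index. The firing times tend to infinity in steps of size at most $\tau$, which gives (b).

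For (c), a cluster with one vertex hears nothing and has period $1$. Otherwise write $m(u,v)=h(u)-h(v)$ with $h$ integer valued, and put $T_v(k)=t_v(k+h(v))$. For large $k$, the firings $T_u(k)$ and $T_v(k)$ are partners on every edge. Silent neighbors send nothing, so the last event of $v$ before $T_v(k+1)$ occurs at
$$\rho_v=\tau+\max_{u\sim v}T_u(k),$$
where the maximum is over neighbors in the cluster. For adjacent $u,v$ we have $\rho_v\le T_v(k)+2\tau\le\rho_u+\tau$.

Clearly $T_v(k+1)\le1+\rho_v$. If this is ever strict, choose such a $v$ with $T_v(k+1)$ least. Its firing was caused by a neighbor $u$ with $T_u(k+1)=T_v(k+1)-\tau$. Minimality gives $T_v(k+1)=1+\rho_u+\tau\ge1+\rho_v$, a contradiction. Hence
$$T_v(k+1)=1+\tau+\max_{u\sim v}T_u(k).$$
So $T_v(k+j)-j(1+\tau)$ is the maximum of $T_u(k)$ over the endpoints $u$ of walks of length $j$ from $v$. For large $j$ these endpoints fill the cluster if it is nonbipartite, and fill one side of the bipartition otherwise. The maxima over the two sides differ by at most $\tau$. ∎

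**Theorem 1.** *Let $G$ be a connected nonbipartite undirected graph, and let $0<2\tau<B<1$. From any initial phases, SF oscillators synchronize if and only if every oscillator fires at least once and $m$ has zero circulation around every cycle.*

*Proof.* Sufficiency is Lemma 2(c). In a synchronized system all oscillators fire, at common times at least $B>\tau$ apart, so Lemma 2(b) excludes a twist. ∎

This complements the one-period computational test of [8], which can only certify success. Once every oscillator has fired, $m$ is known, and a linear time check along a spanning tree decides the outcome either way. The other possible obstruction, silence, is limited by the next lemma.

**Lemma 3.** *Suppose no cluster is twisted. Then a silent oscillator is adjacent to at least two clusters. It is adjacent to at least three if $B\le(1-\tau)/2$, or if $B\le1/2$ and one of these clusters is nonbipartite.*

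*Proof.* A silent oscillator receives a pulse in every open interval of length $B$, since otherwise its next event is a firing. By Lemma 2(c), one cluster leaves gaps of length at least $1$. Suppose there are two, and consider a late gap of the first. Either it contains a whole gap of the second, or it meets at most one burst of the second. In both cases it contains an open interval of length $(1-\tau)/2$ without firings. If the first cluster is nonbipartite, its gaps have length $1+\tau$, and this bound improves to $1/2$. ∎

For example, let $B\le(1-\tau)/2$, and let $G$ be connected and nonbipartite, with no induced $K_{1,3}$ and no induced cycle of length at least $B/\tau$. Then *every* initial condition synchronizes. Indeed, a shortest cycle of nonzero circulation has no chord, so Lemma 2(a) excludes twists, and Lemma 3 then excludes silence.

To treat random phases, put
$$q=B-\tau,\qquad p=1-q,$$
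and call $v$ *primed* if $\phi_v(0)\ge q$. No pulse arrives before time $\tau$, so a primed oscillator fires at its first event. Consequently *primed oscillators are active, and $m=0$ on every edge between two of them*. This gives a version of the one-period argument of [8].

**Lemma 4.** *Let $G$ be connected and nonbipartite. If every oscillator has an event by time $t_0=\min(B-\tau,1-B)$, then the system synchronizes.*

*Proof.* Up to time $B$ only first events can be firings. Their pulses all arrive by $t_0+\tau\le B$, and then nothing happens until after time $1$. At time $1$ no pulse is in transit and all phases are at least $1-t_0-\tau\ge q$. Restart the clock there. Every oscillator is now primed, and Theorem 1 applies. ∎

From here on the initial phases are independent and uniform, and are independent of the graph. The parameters $B$ and $\tau$ are fixed, and "w.h.p." means with probability tending to $1$ as $n\to\infty$. Let $L$ be the least positive integer with $L\tau>2B-1$. Thus $L=1$ exactly when $B<(1+\tau)/2$.

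**Theorem 2.** *Let $3\tau<B<1-2\tau$ and $0<\epsilon<1$.*

*(a) On the Erdős–Rényi graph $G(n,d/n)$, SF oscillators synchronize w.h.p. if $d\ge(1+\epsilon)\ln n/p$. If $L=1$ and $d\le(1-\epsilon)\ln n/p$, then w.h.p. they never synchronize.*

*(b) On a uniform random $d$-regular graph with $3\le d\le\sqrt n$, they synchronize w.h.p. if $d\ge(1+\epsilon)\ln n/\ln(1/q)$. W.h.p. they never synchronize if*
$$1+\frac1p<d\le(1-\epsilon)\frac{\ln n}{L\ln(1/q)}.$$

When $L=1$ we have $p>1/2$, so (b) gives a sharp threshold and covers all degrees down to $3$.

The proof uses the following known facts.

- W.h.p. $G(n,d/n)$ is disconnected if $d\le\frac12\ln n$, and is connected and nonbipartite if $d\ge(1+\epsilon)\ln n$. If $d\to\infty$, then w.h.p. all its components but one have size $O(\ln n)$ [11].
- If $d\to\infty$ and $d\le\sqrt n$, the nontrivial eigenvalues of a random $d$-regular graph are w.h.p. $O(\sqrt d)$ in absolute value, so the graph is connected and nonbipartite [12].
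- Let $d=O(\ln n)$. A uniform pairing of $dn$ half-edges is simple with probability $e^{-O(d^2)}$, and is then a uniform $d$-regular graph [13]. For fixed $j$, that graph contains any $j$ given edges with probability $O((d/n)^j)$ [14].

*Proof of convergence.* Fix a small $y>0$ with $y\le t_0-2\tau$, and call a vertex *early* if its initial phase exceeds $1-y$. An early vertex is primed and fires by time $y$. By Lemma 4, it suffices that every $v$ has an early neighbor, or a primed neighbor with an early neighbor.

In $G(n,d/n)$, condition on the phases. W.h.p. there are $(y+o(1))n$ early vertices and $(p-y+o(1))n$ other primed vertices. Independently for each $u\neq v$ of the latter kind, $u$ is adjacent both to $v$ and to an early vertex other than $v$ with probability $(1-o(1))d/n$. So $v$ fails with probability at most $e^{-(p-y-o(1))d}$, which is $o(1/n)$ for small $y$.

In the regular graph, if $d\ge(2/y)\ln n$ then w.h.p. every vertex has an early neighbor. Otherwise $d=\Theta(\ln n)$. The expected number of copies of $K_{2,3}$ is then $O(d^6/n)$, so we may condition on a graph with none. Fix $j$ with $jyd\ge4\ln n$. The probability that $v$ has fewer than $j$ primed neighbors is at most $d^jq^{d-j}=o(1/n)$. Any $j$ neighbors of $v$ have at least $jd-O(j^2)\ge jd/2$ neighbors at distance two from $v$. Given the phases of the neighbors of $v$, none of these is early with probability at most $e^{-jyd/2}\le n^{-2}$. A union bound over $v$ completes the proof. ∎

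For the converse we construct a local pattern that creates circulation. Choose $y>0$ with $3y<\tau$ and $(L+1)y<L\tau-2B+1$. Define early vertices as above, and call a vertex *middle* if its initial phase lies in $[q,1-\tau-3y]$. This interval has length at least $y$.

A *trap* is a path $a_1\cdots a_L$ whose neighborhood is a tree to depth $R=\lceil3/\tau\rceil+2$. Here depth means distance from the path, and every edge at a vertex of depth less than $R$ must belong to the tree. We require the following.

1. Each $a_i$ has initial phase $1-s_i$, where $s_i+(L-i)(\tau-y)\in(B+\tau+y,\,B+\tau+2y)$.
2. All vertices of depth $1$ have initial phase below $q-3y$. They include distinct vertices $w\sim a_L$ and $w'\sim a_1$.
3. Every vertex of depth $1,\dots,R-1$ has a middle child. Let $x$ and $x'$ be middle children of $w$ and $w'$.
4. Every vertex of depth $1,\dots,R-1$ other than $x'$ has an early child. The largest initial phase among the children of $x'$ lies in $(1-3y,1-2y)$.

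The choices of $L$ and $y$ give
$$0<s_{i+1}-s_i<\tau,\qquad 3\tau<s_1<1+2\tau-B,\qquad s_L<1.\tag{2}$$

**Lemma 5.** *In any graph containing a trap, the path $x,w,a_L,\dots,a_1,w',x'$ is active, and $m$ sums to $1$ along it.*

*Proof.* We will see that all these vertices fire before time $3$. Influence needs time $\tau$ to cross an edge, so edges outside the trap cannot affect them by then. We may therefore assume that the tree continues forever, with conditions 3 and 4 holding at all positive depths. Call the vertices of positive depth *outer*.

Each outer vertex has a child that fires before time $3y$, so its first event occurs by $\tau+3y$. At depth $1$ this event is not a firing, by condition 2. Middle vertices fire in $[\tau,\tau+3y]$, so every outer vertex is reset in $[2\tau,2\tau+3y]$, which is before time $B$. A firing that is not a first event comes after time $B$, hence at least $B$ after this reset. Thus
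$$\text{no outer vertex fires in }(\tau+3y,\;B+2\tau).\tag{3}$$
In particular, no $a_i$ hears an outer vertex before $B+3\tau>s_L$. By (2), each $a_i$ first fires at $s_i$ and loses no pulse. The primed vertices $x$ and $x'$ lose none either.

The children of $w$ have early children, so their first events occur by $\tau+y$. By (3), $w$ hears no child in $(2\tau+y,B+3\tau)$. The pulse from $a_L$ arrives in $(B+2\tau+y,B+2\tau+2y)$, and so causes the first firing of $w$. Hence $\ell(x,w)=1$ and $\ell(a_L,w)=0$.

The vertex $x'$ first fires in $(\tau+2y,\tau+3y)$, so $w'$ is reset in $(2\tau+2y,2\tau+3y)$. The pulse from $a_1$ arrives later, at $s_1+\tau<B+2\tau+2y$, and is lost. Until $w'$ fires, its descendants hear only one another. Their first pulses have all arrived by $2\tau+3y$, and each descendant has been reset at or after $2\tau$. So none of them fires in $(\tau+3y,1+2\tau)$ unless $w'$ has fired.

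Since $1+3\tau>s_1+\tau+B$ by (2), no child can reset $w'$ within time $B$ of the lost pulse. Neither can $a_1$, whose firings are at least $B$ apart. The next event of $w'$ is therefore a firing, and it occurs by $s_1+\tau+1<3$. Hence $\ell(a_1,w')=\ell(x',w')=1$.

The nonzero terms along the path are $m(x,w)=1$, $m(a_1,w')=1$ and $m(w',x')=-1$. ∎

*Proof of failure in Theorem 2.* Every firing time in a component of $G$ lies in $\mathbb Z+\tau\mathbb Z-\phi_v(0)$ for some $v$ in that component. A disconnected graph therefore synchronizes with probability zero, and in (a) we may assume $d\ge\frac12\ln n$.

If a trap has $x$ and $x'$ joined by a primed path, Lemma 5 gives a closed walk of circulation $1$, and Lemma 2(b) excludes synchrony. Call a component of the primed subgraph *large* if it has at least $\ln^3n$ vertices. We show that there is at most one large component, and that some trap has both $x$ and $x'$ in large components. For regular graphs we work with the random pairing and bound the exceptional probability by $e^{-\Omega(\ln^3n)}$. This remains $o(1)$ after conditioning on simplicity.

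In (a), the primed subgraph is an Erdős–Rényi graph of diverging mean degree, so uniqueness is known. In (b) we use the standard exploration argument. Condition on the phases. Apart from probability $e^{-\Omega(n^{1/3})}$, there are $pn+O(n^{2/3})$ primed vertices. Explore a primed component by pairing its open half-edges one at a time.

During the first $2n^{2/3}$ steps, each step finds a new primed vertex with conditional probability $p-o(1)$, and hits an open half-edge with probability $o(1)$. The number of open half-edges thus has increments bounded by $d$, and drift at least
$$(d-1)(p-o(1))-1-o(1)\ge cd,$$
where $c>0$ depends only on $p$. By Azuma's inequality, the probability that step $j$ occurs and leaves at most $cdj/2$ open half-edges is $e^{-\Omega(j)}$. So, apart from probability $e^{-\Omega(\ln^3n)}$, the exploration of a large component has $\Omega(dn^{2/3})$ open half-edges after $n^{2/3}$ steps. If two such explorations are run in turn and have not met, no edge joins their open half-edges with probability $e^{-\Omega(n^{1/3})}$. A union bound over pairs of starting vertices proves uniqueness.

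For existence, first consider an ideal tree: the Poisson($d$) branching tree in (a), and the $d$-regular tree in (b). Let $\pi$ be the probability that a given path from the root is a trap with $x,x'$ in large components. We claim that, with $c'>0$ independent of $n$ and $d$,
$$\pi\ge c'e^{-(p+5y)d}\ \text{ in (a)},\qquad \pi\ge c'(q-3y)^{Ld}(1-2y)^d\ \text{ in (b)}.\tag{4}$$
The exponential factors pay for condition 2, and for $x'$ having no child with phase above $1-2y$. Condition 1 costs $y^L$. In (a), the rest of conditions 2–4 then holds with probability $1-o(1)$, since each of the $O(d^R)$ expected vertices fails with probability $e^{-\Omega(d)}$.

In (b), the remaining requirements at $x'$ have probability at least $y^2$. Each of at most $Ld^R$ other vertices independently has an early and a middle child with probability at least $\max(y^2,1-2(1-y)^{d-1})$. The product is bounded below uniformly in $d\ge3$.

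Finally, follow middle children from $x$ and from $x'$ to depth $R$. Below these two vertices, the primed descendants form independent branching processes of mean $pd$ in (a) and $p(d-1)>1$ in (b). Their survival probabilities are bounded below. This proves (4), and for small $y$ it gives $\pi\ge n^{-1+\epsilon/2}$.

Now reveal the actual graph and phases in $\lceil n^{1-\epsilon/4}\rceil$ successive trials. Each trial starts at an unseen vertex and exposes neighbors and their phases until the event defining $\pi$ is decided. It is abandoned if it meets a previously seen vertex, or a vertex with more than $\ln^2n$ neighbors. In the ideal tree, the latter restriction removes probability at most $e^{-\Omega(\ln^2n)}=o(\pi)$.

A trial sees $(\ln n)^{O(1)}$ vertices, so at most $N=n^{1-\epsilon/4+o(1)}$ are ever seen. Each exposure therefore produces any prescribed number $j\le\ln^2 n$ of new neighbors, and no further seen ones, with at least $1-n^{-\epsilon/8}$ times its ideal probability. In (a) this follows from the lower bound $\binom{n-N}{j}(d/n)^j(1-d/n)^n$. In (b), each pairing hits a seen vertex with probability $O(N/n)$. Hence each trial succeeds with conditional probability at least $\pi/2$, and all trials fail with probability at most $\exp(-n^{\epsilon/4}/2)$. ∎

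A trap works because its two branches have no short connection around it. Geometric graphs do have such connections. Place $n$ independent uniform points on the unit torus of dimension $D\ge2$, and join points at distance at most $r$. Let $\theta$ be the volume of the unit ball. We keep the points and initial phases fixed as $r$ varies.

**Theorem 3.** *For every $D\ge2$ and $B\in(0,1)$ there is $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0)$, the following holds w.h.p., simultaneously for all $r$ at which the graph is connected.*

*(a) All but $o(n)$ of the SF oscillators synchronize with one another.*

*(b) If $B\le1/2$, the whole system synchronizes.*

*Proof.* The constants $K,M,g,c,C,C'$ below depend only on $B$ and $D$. Define $r_0$ by $n\theta r_0^D=(1-\delta)\ln n$, where $\delta\in(0,1/2)$ will be chosen last. W.h.p. the graph of radius $r_0$ has an isolated vertex [15], so only $r\ge r_0$ matters. It also contains a triangle, since some ball of radius $r_0/2$ contains at least $n\theta(r_0/2)^D$ points.

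Put $y=\min(B,1-B)/2$ and take $\tau_0\le y/2$, so that $y+\tau\le t_0$. For large $K$, w.h.p. every point has another point within $Kr_0$ whose phase exceeds $1-y$. Lemma 4 then handles all $r\ge Kr_0$. Assume from now on that $r_0\le r\le Kr_0$.

We first exclude twists, using a tiling argument of the kind found in [15]. Tile the torus by cubes whose side lies between $r_0/(3\sqrt D)$ and $r_0/(2\sqrt D)$. Points in equal or touching cubes are adjacent. Call a cube *bad* if it contains no primed point. Any $j$ given cubes are all bad with probability at most $n^{-cj}$. Put $M=\lceil1/c\rceil$ and $g=\lceil6K\sqrt D\rceil$. By a union bound, w.h.p. no block of side $2M(g+1)$ cubes contains more than $M$ bad cubes.

Regard each bad cube as a box. Whenever two boxes are separated by at most $g$ layers of cubes in every coordinate, replace them by their bounding box. By induction, a box built from $j$ bad cubes has sides of at most $j(g+1)-g$ cubes. The first box built from more than $M$ bad cubes would be built from at most $2M$, which has been excluded. The process therefore ends with boxes of bounded side that cover all bad cubes and are more than $2r$ apart.

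Choose one primed point in each cube outside the boxes, and call these points the *backbone*. The cubes surrounding any box form a connected shell, since $D\ge2$. By detouring along shells, backbone points whose cubes are $j$ steps apart can be joined by a backbone path of length $O(j)$. The backbone contains a triangle, and $m=0$ on its edges. It lies in one nonbipartite cluster $H$, which contains every active point outside the boxes. Every other cluster lies within a single box, and we call such clusters *small*.

A shortest path in a cluster has at most two vertices in any cube. Thus small clusters have bounded graph diameter, and each $v\in H$ has a path of bounded length in $H$ to the backbone. Let $h(v)$ be the sum of $m$ along this path. An edge $uv$ of $H$, the paths from $u$ and $v$, and a backbone path between their ends form a closed walk of length at most $C$. Take $\tau_0\le B/C$. Then Lemma 2(a) gives $m(u,v)=h(u)-h(v)$, so $H$ is untwisted. The same argument applies to a small cluster, with one of its vertices in place of the backbone.

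By Lemma 2(c), $H$ synchronizes. By Lemma 3, every vertex outside $H$ lies in a small cluster or is adjacent to one, and so is within a bounded number of cubes of a bad cube. A given vertex has this property with probability $o(1)$. Markov's inequality proves (a).

Now let $B\le1/2$, and suppose that $G$ is connected but $H$ is not all of $G$. Then some oscillator is silent, so some box contains a small cluster. Let $U$ be the union of the small clusters in that box. Every vertex outside $U$ that is adjacent to $U$ is silent, and is within $r$ of no other box. Since $H$ is nonbipartite, Lemma 3 gives
$$\text{each such vertex is unprimed and is adjacent to at least two clusters in }U.\tag{5}$$
Connectivity provides such a vertex, so $U$ contains at least two clusters. Its Euclidean diameter $\Delta$ therefore satisfies $r<\Delta\le C'r$. We show that (5) forces a configuration less likely than an isolated vertex. Measure lengths in units of $r$.

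Choose $a,b\in U$ at distance $\Delta$. A vertex within distance $1$ of $a$ and farther than $\Delta$ from $b$ is not in $U$, so it is unprimed by (5). This region contains a lune of fixed shape: the unit ball about $a$, minus a ball of radius $C'$ whose boundary passes through $a$. The lune has volume $(\frac12+\alpha)\theta$ for some $\alpha=\alpha(B,D)>0$. There is a corresponding lune at $b$, and the two are disjoint because $\Delta>1$.

Next, for each unit vector $\nu$ choose $a(\nu)\in U$ maximizing $\nu\cdot a(\nu)$. For small $\xi>0$ put
$$W=\{a(\nu)+t\nu:\ |\nu|=1,\ 2\sqrt\xi\le t\le1-2\xi\}.$$
For $z=a(\nu)+t\nu$ and $u\in U$ we have
$$|z-u|^2\ge t^2+|a(\nu)-u|^2.\tag{6}$$
So $a(\nu)$ is the unique point of $U$ nearest to $z$. The map $t\nu\mapsto z$ is thus an injective piecewise translation, and the volume of $W$ is $\theta[(1-2\xi)^D-(2\sqrt\xi)^D]$.

A location within $\xi$ of $z$ is not in $U$, and is within distance $1$ of $a(\nu)$. By (6), its distance from the other clusters in $U$ is at least $\sqrt{1+4\xi}-\xi>1$. By (5), no vertex lies there.

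Return to the original units, and fix a finer tiling by cubical cells of diameter between $\xi r_0/2$ and $\xi r_0$. Let $Z_1$ be the union of the cells inside the lunes, and $Z_2$ the union of the cells meeting $W$. For small $\xi$, their volumes are at least $(1+\alpha)\theta r_0^D$ and $(1-\alpha/2)\theta r_0^D$, respectively. The set $Z_1$ contains no primed point, and $Z_2$ contains no unprimed point. For fixed $Z_1,Z_2$ this has probability at most
$$e^{-n(p|Z_1|+q|Z_2|)}\le n^{-(1-\delta)(1+\alpha/4)},$$
because $p\ge1/2$. Both sets lie in one block with a bounded number of cells, so there are $O(n)$ possible pairs over all $r$. Choosing $\delta$ with $(1-\delta)(1+\alpha/4)>1$ proves (b). ∎

Finally, we turn to other curves. In [8], a curve belongs to $STII_{k,0}$ if, for example, one pulse resets it below $B$ and $k$ pulses make it fire above $B$. The simulations there might suggest that the geometric threshold is common to all these classes. It is not. Let $2\tau<B\le1/2$ and $\gamma=1-2B+\tau$, and define
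$$f^*(x)=\begin{cases}-x,&x<B,\\ \min(\gamma,1-x),&x\ge B.\end{cases}$$
This curve lies in $STII_{k,0}$ with $k=\lceil(1-B)/\gamma\rceil$, and $k=2$ when $B\le1/3$.

**Theorem 4.** *Let $2\tau<B\le1/2$, $D\ge2$ and $0<\epsilon<1$. If $n\theta r^D\le(1-\epsilon)\ln n/p$, then w.h.p. oscillators with the curve $f^*$ never synchronize on the random geometric graph.*

*Proof.* Put $d=n\theta r^D$. If $d\le\frac12\ln n$, then w.h.p. there is an isolated vertex. Its phase is independent of the others, so synchrony has probability zero.

Otherwise fix a small $y<\tau$, and consider this pattern around a location $z$. Exactly two points $a,b$ lie within $yr$ of $z$, with phases in $(1-y,1)$ and $(q,B-y)$. No point lies at distance between $(1-y)r$ and $(1+y)r$. All other points within $(1-y)r$ have phase below $q-y$.

In a Poisson process of intensity $n$, the pattern has probability $\Omega(e^{-(p+O(y))d})$, independently at $\Omega(n/d)$ well separated locations. For small $y$, it occurs nowhere with probability at most $\exp(-n^{\epsilon/3})$. Conditioning on exactly $n$ points multiplies this by $O(\sqrt n)$, so w.h.p. the pattern is present.

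The points $a$ and $b$ are adjacent, and they have the same other neighbors. Consider the dynamics until one of those neighbors fires. Suppose one of the pair fires at time $t$, and its pulse finds the other at phase $B+u$ with $0<u<\tau$. This holds for the first firing of $a$. The receiver jumps to $1-B+\tau+u<1$ and fires at $t+B-u$. Its pulse then finds the sender at phase $B+(\tau-u)$, so the situation repeats.

The common neighbors are first reset before time $\tau+y$, at a phase below $B$. After that they are reset at intervals of at most $\max(B-u,B-\tau+u)<B$. Any other pulse only resets them again. Hence they never fire, while $a$ and $b$ alternate forever. ∎

In summary, SF oscillators with a common delay $\tau<B/2$ on a connected nonbipartite undirected graph can fail to synchronize in exactly two ways: an oscillator stays silent, or a cycle is twisted. For $3\tau<B<(1+\tau)/2$, twists make logarithmic degree necessary on random regular graphs and place the Erdős–Rényi threshold strictly above connectivity. For $B\le1/2$ and small delay, connectivity alone suffices on random geometric graphs, although another STII curve needs a larger radius. For $B\ge(1+\tau)/2$, which includes the value $B=1/2+\tau$ that optimizes the bound in [8], we have not found the exact thresholds. In that range Theorems 1 and 3(a) still apply, and when $3\tau<B<1-2\tau$, Theorem 2(b) locates the regular graph threshold within a factor $L$.

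---

[1] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[2] Y.-W. Hong and A. Scaglione, IEEE J. Sel. Areas Commun. **23**, 1085 (2005).

[3] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[4] J. Klinglmayr, C. Kirst, C. Bettstetter, and M. Timme, New J. Phys. **14**, 073031 (2012).

[5] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, Adv. Math. **488**, 110773 (2026).

[6] V. Jain, C. Mizgerd, and M. Sawhney, *The random graph process is globally synchronizing*, arXiv:2501.12205.

[7] J. Nishimura and E. J. Friedman, Phys. Rev. Lett. **106**, 194101 (2011).

[8] J. Nishimura and E. J. Friedman, Phys. Rev. E **86**, 025201 (2012); arXiv:1204.3209.

[9] J. Nishimura, Phys. Rev. E **91**, 012916 (2015); arXiv:1401.2469.

[10] J. Gravner, H. Lyu, and D. Sivakoff, *Limiting behavior of 3-color excitable media on arbitrary graphs*, arXiv:1610.07320.

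[11] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs* (Wiley, 2000).

[12] N. Cook, L. Goldstein, and T. Johnson, Ann. Probab. **46**, 72 (2018).

[13] B. D. McKay and N. C. Wormald, Combinatorica **11**, 369 (1991).

[14] B. D. McKay, N. C. Wormald, and B. Wysocka, Electron. J. Combin. **11**, R66 (2004).

[15] M. Penrose, *Random Geometric Graphs* (Oxford University Press, 2003).
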